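# The distribution of a linear predictor after model selection: Sharp approximation rates for arbitrary error distributions, designs and dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare the distribution of a linear predictor after general-to-specific testing with its known-variance counterpart. For normal errors and a fixed number of regressors, Leeb (2006) showed that their total variation distance vanishes uniformly in the parameters. We find the exact order of the worst-case distance, over all designs and all dimensions, for every error distribution with finite variance. The distance vanishes as the residual degrees of freedom grow if and only if the errors have no atoms and the diameter of their standardized support exceeds twice the largest permitted critical value.

## 1. Introduction

This paper strengthens the approximation theorem of Leeb [5, Theorem 4.2]. That theorem concerns a linear regression model that is simplified by a sequence of general-to-specific $t$-tests. Let $G$ be the cumulative distribution function (cdf) of a linear function of the resulting estimator, and let $G^*$ be the cdf obtained when the tests use the true error variance. The theorem states that $\|G-G^*\|_{TV}\to0$ uniformly in the unknown parameters. It assumes normal errors, a fixed number $P$ of regressors and a design with convergent $X'X/n$, and it gives no rate.

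The closest related results also assume normality. Leeb and Pötscher [6] and Leeb [4] give the underlying approximations for distributions conditional on the selected model. Pötscher and Schneider [9, Section 6.2] let the number of regressors grow. They prove uniform closeness of the known- and unknown-variance distributions for one coordinate of a thresholding estimator, which involves a single test. Work on non-normal errors, such as Pötscher [8], Tian and Taylor [15] and Bachoc, Preinerstorfer and Steinberger [1], proceeds through normal approximation and needs conditions under which such an approximation is valid.

We allow independent errors with an arbitrary common distribution $F$ of finite variance, any design of full rank, and any number of tests. Let $r=n-P$ denote the residual degrees of freedom, and suppose that the critical values are at most $c$. Theorem 4.2 shows that the worst-case distance between $G$ and $G^*$ obeys a dichotomy. If $2c$ is smaller than the diameter of the support of the standardized errors, the distance is of exact order $L(\varepsilon_r)$. Here $L$ is the concentration function of $F$, and $\varepsilon_r$ measures how well a variance is estimated from $r$ observations. Otherwise the distance is bounded away from zero. In particular, the order is $r^{-1/2}$ for all errors with a bounded density, a finite fourth moment and unbounded support, however large $P$ is relative to $r$. Theorem 4.3 shows that both obstructions, atoms and short support, disappear for designs with small leverage.

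Without normality, the test statistics depend on each other and on the variance estimator, and the explicit formulas of [4, 5, 6] are lost. A union bound over the tests would cost a factor of order $P$. We show instead that long runs of acceptances are exponentially unlikely for every design. We then prove an anti-concentration inequality that retains a summable part of this decay, although the width of the window involved depends on the data. The first step adapts the combination of truncation and Talagrand's inequality that Tao and Vu [14] use for distances to subspaces. Concentration bounds for random windows occur in Chen and Shao [2]; our argument is different, and it allows single observations to dominate a test statistic.

Section 2 sets out the framework. Section 3 gives finite-sample bounds for the known-variance tests and for the variance estimator. The main results are in Section 4, and Section 5 connects them to the Gaussian formulas and limit distributions of [5]. The appendices contain the proofs.

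## 2. The model and estimators

Let
$$
Y=X\theta+\sigma u, \tag{2.1}
$$
where $X$ is a non-random $n\times P$ matrix of rank $P\ge1$, $r=n-P\ge1$, $\theta\in\mathbb R^P$ and $\sigma>0$. The components of $u$ are independent with common distribution $F$, which has mean zero and variance one. Let $M=I_n-X(X'X)^{-1}X'$, $\hat\sigma^2=Y'MY/r$ and $S=\hat\sigma/\sigma$, so that $S^2=u'Mu/r$.

Write $\tilde\theta(p)\in\mathbb R^P$ for the least-squares estimator based on the first $p$ regressors, padded with zeros. Let $v_1,\dots,v_P$ be the Gram–Schmidt orthonormalization of the columns of $X$. With known variance, the statistic for testing the last coefficient in the model of order $p$ is
$$
T_p^*=v_p'Y/\sigma=\mu_p+v_p'u,\qquad \mu_p=v_p'X\theta/\sigma .
$$
The feasible statistic is $T_p^*/S$. Fix a minimal order $0\le\mathcal O<P$, put $c_{\mathcal O}=0$, and take critical values $0<c_p\le c$ for $\mathcal O<p\le P$. The two model selectors are
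$$
\hat p=\max\{p\ge\mathcal O:|T_p^*|\ge c_pS\},\qquad
\hat p^*=\max\{p\ge\mathcal O:|T_p^*|\ge c_p\}. \tag{2.2}
$$
These are the selectors of [5], written so that they are also defined when $S=0$. Put $\tilde\theta=\tilde\theta(\hat p)$ and $\tilde\theta^*=\tilde\theta(\hat p^*)$. For a $k\times P$ matrix $A$ of rank $k$, let $G$ and $G^*$ be the cdfs of $\sqrt nA(\tilde\theta-\theta)$ and $\sqrt nA(\tilde\theta^*-\theta)$. The total variation distance is the largest difference between the probabilities of a Borel set. Hence
$$
\|G-G^*\|_{TV}\le\mathbb P(\hat p\ne\hat p^*). \tag{2.3}
$$

We call a choice of $n,P,\mathcal O,X,A,(c_p),\theta$ and $\sigma$ a *configuration*. Unless stated otherwise, $K$ and $\kappa$ denote positive finite constants that depend only on $F$ and $c$. Their values may change between occurrences.

For a real random variable $W$, let $L_W(s)=\sup_x\mathbb P(x\le W\le x+s)$. Our results involve three characteristics of $F$:
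$$
L=L_{u_1},\qquad w=\operatorname{diam}(\operatorname{supp}F),\qquad
\varepsilon_r=\frac1{\sqrt r}+\mathbb E\Big|\frac1r\sum_{i=1}^ru_i^2-1\Big| .
$$
Since the variance is one, $2\le w\le\infty$ and $\varepsilon_r\le3$. The law of large numbers in $L^1$ gives $\varepsilon_r\to0$. We also use one characteristic of the design,
$$
\tau=\max_{\mathcal O<p\le P}\|v_p\|_\infty .
$$
Note that $\tau^2$ is at most the largest diagonal element of $X(X'X)^{-1}X'$.

Adding an independent variable cannot increase a concentration function. Moreover, for $s>0$ and $t\ge0$,
$$
L_W(t)\le(1+t/s)L_W(s),\qquad\text{and}\qquad
L_W(\varepsilon_r)\ge\varepsilon_r/10\ \text{ if }\ \mathbb EW^2=1. \tag{2.4}
$$
The second inequality follows from the first and from $L_W(4)\ge3/4$. Finally, $e_i$ is the $i$-th standard basis vector, and $x_I$ is the vector $x$ with all coordinates outside the index set $I$ replaced by zero.

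## 3. Finite-sample results

### 3.1. The known-variance case

The event that the first $j$ known-variance tests accept is contained in an event $\{V'u\in C\}$. Here $V$ is an $n\times j$ matrix with orthonormal columns, and $C$ is a product of $j$ closed intervals of length at most $2c$. We call such a pair $(V,C)$ a *box of order $j$*, and we put $h(I)=\sum_{i\in I}\|V'e_i\|^2$. The following bound remains valid when some errors are deleted and the box is enlarged.

**Proposition 3.1.** *There are constants $\tau_0\in(0,1]$, $K\ge1$ and $\kappa>0$, depending only on $F$ and $c$, with $\tau_0=1$ if $2c<w$, for which the following holds. Let $(V,C)$ be a box of order $j$ such that no entry of $V$ exceeds $\tau_0$ in modulus. If $h(I)\le2$ and $\mathcal U\subseteq\mathbb R^j$ is a linear subspace of dimension at most two, then*
$$
\mathbb P\big(\operatorname{dist}(V'u_{I^c},\,C+\mathcal U)\le1\big)\le\beta_j:=\min\{1,Ke^{-\kappa j}\}. \tag{3.1}
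$$

In particular, if $2c<w$, then $P-\hat p^*$ has an exponential tail uniformly over all configurations. We call a box *admissible* if it satisfies the condition on the entries of $V$. We include $j=0$, in which case $\{V'u\in C\}$ is the sure event.

### 3.2. The unknown-variance case

We need to control the error of the variance estimator on rare events. Because $S^2$ may have infinite variance, the Cauchy–Schwarz inequality does not suffice. For $D\subseteq\{1,\dots,n\}$, put
$$
R_D=u_D'Mu_D-\sum_{i\in D}M_{ii},\qquad R=R_{\{1,\dots,n\}}=r(S^2-1).
$$
Call an event $E$ *$\beta$-thin* if, for every $i$, it is contained in an event $E^{(i)}$ that has probability at most $\beta$ and is determined by $(u_l)_{l\ne i}$. Every event is $1$-thin.

**Lemma 3.2.** *(i) If $E$ is $\beta$-thin with $\beta\le1$, then $\mathbb E[|R_D|\mathbf 1_E]\le40\,r\varepsilon_r\sqrt\beta$ for every $D$.*

*(ii) If $u_1^2$ is not almost surely constant, there is a $\kappa>0$, depending only on $F$, such that $\mathbb P(r^{-1}\sum_{i\le r}u_i^2\le1-\kappa\varepsilon_r)\ge\kappa$ for all $r\ge1$.*

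## 4. The approximation results

If the two selectors differ, some test statistic lies close to its critical value while all earlier known-variance tests accept. The next lemma bounds the probability of this event by a quantity that is summable over the tests.

**Lemma 4.1.** *For every admissible box $(V,C)$ of order $j\ge0$, every unit vector $v\in\mathbb R^n$ and every $a\in\mathbb R$,*
$$
\mathbb P\big(|v'u-a|\le c|S^2-1|,\ V'u\in C\big)\le
\frac{K}{(j+2)^2}\min\{L(\varepsilon_r),\ \varepsilon_r+\|v\|_\infty\}. \tag{4.1}
$$

Define
$$
\Delta_r=\sup\|G-G^*\|_{TV},\qquad \Pi_r=\sup\mathbb P(\hat p\ne\hat p^*),
$$
where both suprema extend over all configurations with $n-P=r$. Our main result determines the order of these quantities for every $F$ and $c$.

**Theorem 4.2.** *Let $F$ be any distribution with mean zero and variance one, and let $c>0$.*

*(i) If $2c<w$, then for all $r\ge1$*
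$$
\kappa L(\varepsilon_r)\le\Delta_r\le\Pi_r\le KL(\varepsilon_r). \tag{4.2}
$$

*(ii) If $2c\ge w$, then $\Delta_r\ge\kappa$ for all $r\ge1$.*

*Consequently, $\Delta_r\to0$ as $r\to\infty$ if and only if $F$ has no atoms and $2c<w$. Both lower bounds remain true if only $k=1$ is allowed and the total variation distance is replaced by $\sup_t|G(t)-G^*(t)|$.*

The upper bound controls the probability that the two procedures disagree. It therefore also applies to the model selection probabilities, and to the distribution of any measurable function of the selected model and the estimator. Taking $F$ normal and $P$ fixed gives Lemma 4.1, Theorem 4.2 and Corollary A.1 of [5], with rate $n^{-1/2}$ and without a condition on $X'X/n$.

The table lists the order of $\Delta_r$, as $r\to\infty$, for some standardized error distributions.

| Error distribution | Order of $\Delta_r$ |
|---|---|
| normal, logistic, Laplace, exponential, $t_\nu$ with $\nu>4$ | $r^{-1/2}$ |
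| $t_4$ | $(\log r/r)^{1/2}$ |
| $t_\nu$ with $2<\nu<4$ | $r^{-(1-2/\nu)}$ |
| $\chi^2_1$ | $r^{-1/4}$ |
| uniform, $c<\sqrt3$ | $r^{-1/2}$ |
| uniform, $c\ge\sqrt3$ | $1$ |
| any distribution with an atom | $1$ |

For the $t$-distributions, the upper bound on $\varepsilon_r$ follows by truncation and the lower bound from (A.3) below. With uniform errors, the approximation is thus uniformly valid for $c=1.645$ but not for $c=1.96$. This failure requires many tests, since Lemma 4.1 with $j=0$ gives $\mathbb P(\hat p\ne\hat p^*)\le K(P-\mathcal O)L(\varepsilon_r)$ for every $F$ and $c$.

When no single observation has much weight in a test statistic, no condition on $F$ or $c$ is needed.

**Theorem 4.3.** *For every $F$, every $c>0$ and every configuration,*
$$
\|G-G^*\|_{TV}\le\mathbb P(\hat p\ne\hat p^*)\le K(\varepsilon_r+\tau). \tag{4.3}
$$
*Conversely, let $r\ge1$ and $s\in(0,1]$. The supremum of $\|G-G^*\|_{TV}$ over configurations with $n-P=r$ and $\tau\le s$ is at least $\kappa\varepsilon_r$. It is at least $\kappa(\varepsilon_r+s)$ if $F$ is a lattice distribution.*

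The condition $\tau\to0$ does not restrict $P/n$. For example, $\tau=n^{-1/2}$ if $X$ consists of columns of a Hadamard matrix.

The constants above depend on $c$ in a way that we do not determine. For normal errors the dependence can be found, which covers critical values that increase with the sample size. Let $\Phi$ be the standard normal cdf and $\bar\Phi=1-\Phi$.

**Proposition 4.4.** *If $F=\Phi$, then for all $c>0$ and $r\ge1$*
$$
\Pi_r=\mathbb E\left[1-\frac{\bar\Phi(c\max\{S,1\})}{\bar\Phi(c\min\{S,1\})}\right],
$$
*where $rS^2\sim\chi^2_r$. Moreover, with an absolute constant $\kappa_0>0$,*
$$
\kappa_0\min\Big\{1,\frac{c(1+c)}{\sqrt r}\Big\}\le\Delta_r\le\Pi_r\le\frac{\sqrt2\,c(1+c)}{\sqrt r}.
$$

For normal errors and $c=c(r)$, we therefore have $\Delta_r\to0$ exactly when $c=o(r^{1/4})$.

## 5. Asymptotic results for the unconditional distributions

In Section 4, $G$ and $G^*$ are both computed under $F$. Let $G^*_\Phi$ be the known-variance cdf for the same configuration under normal errors; it is given explicitly in equation (3.7) of [5]. Combining Theorem 4.3 with the central limit theorem shows when this formula approximates $G$. Let $\eta$ be the largest diagonal element of $X(X'X)^{-1}X'$.

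**Proposition 5.1.** *Fix $F$, $c$ and $k$. Along every sequence of configurations with $\eta\to0$, we have $\sup_t|G(t)-G^*_\Phi(t)|\to0$. If $\mathbb E|u_1|^3<\infty$, then every configuration satisfies*
$$
\sup_{t\in\mathbb R^k}|G(t)-G^*_\Phi(t)|\le K\big(\varepsilon_r+\sqrt\eta\,\log^{9/4}(e/\eta)\big), \tag{5.1}
$$
*where $K$ depends only on $F$, $c$ and $k$.*

In particular, the weak limits along parameter sequences in Proposition 5.1 of [5] hold for every $F$ with finite variance, provided that $\eta\to0$. For fixed $P$ this is to be expected from [8] and from the discussion in [5]. The bound (5.1), however, does not involve the number of tests. We do not claim that its logarithmic factor is necessary.

## Appendix A: Proofs for Section 3

We use the following form of Talagrand's inequality [13]. If $y$ has independent components with values in $[-H,H]$, $f$ is convex and $1$-Lipschitz, and $m$ is a median of $f(y)$, then $\mathbb P(|f(y)-m|\ge x)\le4\exp(-x^2/(16H^2))$. Integrating this bound gives $m\ge(\mathbb Ef(y)^2)^{1/2}-8H$.

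*Proof of Proposition 3.1.* **Step 1: one linear form.** If $w<\infty$, put $\alpha=1$ and choose $H$ with $|u_1|\le H$ almost surely. If $w=\infty$, put $\alpha=1/2$ and choose $H$ so large that $\mathbb P(|u_1|>H)\le1/8$ and that the law of $u_1$ given $|u_1|\le H$ has support of diameter greater than $4c$. In both cases let $F_0$ be this conditional law, let $w_0$ be the diameter of its support, and let $y$ have independent components with law $F_0$.

Fix $\ell>2c/\alpha$. If $2c<w$, we can and do also require $\ell<w_0$. We claim that there are $\delta>0$ and $\tau_0\in(0,1]$, with $\tau_0=1$ if $2c<w$, such that in every dimension
$$
L_{b'y}(\ell)\le1-\delta\qquad\text{whenever }\|b\|=1\text{ and }\|b\|_\infty\le\tau_0. \tag{A.1}
$$

Along any sequence of unit vectors with $\|b\|_\infty\to0$, the cdf of $b'(y-\mathbb Ey)$ converges uniformly to a non-degenerate normal cdf, by Lindeberg's theorem. Hence for every $x>0$ there are $s(x),\delta(x)\in(0,1)$ such that $L_{b'y}(x)\le1-\delta(x)$ for all unit vectors with $\|b\|_\infty\le s(x)$. This proves (A.1) if $2c\ge w$.

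Now let $2c<w$. Since $\ell<w_0$, there are $x_-<x_+$ and $\gamma\in(0,1)$ with
$$
\sqrt{1-\gamma^2}\,(x_+-x_-)>\ell,\qquad q:=\min\{\mathbb P(y_1\le x_-),\mathbb P(y_1\ge x_+)\}>0.
$$
Put $s_0=\gamma s(\ell/\gamma)$. For a unit vector $b$, let $J=\{i:|b_i|>s_0\}$, so that $|J|\le s_0^{-2}$.

If $\|b_{J^c}\|\ge\gamma$, we apply the preceding paragraph to $b_{J^c}/\|b_{J^c}\|$ and get $L_{b'y}(\ell)\le L_{b_{J^c}'y}(\ell)\le1-\delta(\ell/\gamma)$. Otherwise $\sum_{i\in J}|b_i|\ge\sqrt{1-\gamma^2}$. Each of the events
$$
b_J'y\ge\sum_{i\in J}\max\{b_ix_-,b_ix_+\},\qquad b_J'y\le\sum_{i\in J}\min\{b_ix_-,b_ix_+\}
$$
has probability at least $q^{|J|}$, and the two right-hand sides differ by more than $\ell$. Thus $L_{b'y}(\ell)\le1-q^{1/s_0^2}$, and (A.1) follows.

**Step 2: the box.** We show that every box as in the proposition satisfies
$$
\mathbb P(\operatorname{dist}(V'u,C)\le4)\le Ke^{-\kappa j}. \tag{A.2}
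$$
We may assume $j\ge1$. Let $B=\{i:|u_i|\le H\}$, and call a column $v$ of $V$ good if $\|v_B\|\ge\alpha$. If $w<\infty$, all columns are good. If $w=\infty$ and at least $j/2$ columns are not good, then $h(B^c)\ge3j/8$. The numbers $\|V'e_i\|^2$ lie in $[0,1]$ and sum to $j$, and $\mathbb Eh(B^c)\le j/8$. By Hoeffding's inequality, $\mathbb P(h(B^c)\ge3j/8)\le e^{-j/8}$.

Condition on $B$ and $u_{B^c}$, and suppose that at least $j/2$ columns are good. The variables $u_i$, $i\in B$, are then independent with law $F_0$. For a good column $v$, (A.1) applies to $v_B/\|v_B\|$, because $v_B=v$ if $w<\infty$ and $\tau_0=1$ if $w=\infty$. So $v'u$ misses any given interval of length $\alpha\ell$ with conditional probability at least $\delta$. With at least this probability, its distance from the corresponding side of $C$ exceeds $\alpha\ell/2-c>0$.

The convex $1$-Lipschitz function $f(u)=\operatorname{dist}(V'u,C)$ therefore has conditional second moment at least $\delta(\alpha\ell/2-c)^2j/2$. Its conditional median is at least $\kappa\sqrt j-8H$, and Talagrand's inequality gives (A.2). Bounded values of $j$ are covered by increasing $K$.

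**Step 3: adding $\mathcal U$.** Let $x\ge1$, and suppose that $\|V'u\|\le x$ and $\operatorname{dist}(V'u,C+\mathcal U)\le3$. Then $\operatorname{dist}(V'u,C+z)\le3$ for some $z\in\mathcal U$. This $z$ lies within distance $\varrho=x+3+c\sqrt j$ of the negative of the center of $C$. The set of all points of $\mathcal U$ with the latter property has a non-random $1$-net of at most $(1+2\varrho)^2$ points. Applying (A.2) to the corresponding translates of $C$, and using $\mathbb E\|V'u\|^2=j$, we obtain
$$
\mathbb P(\operatorname{dist}(V'u,C+\mathcal U)\le3)\le j/x^2+(1+2\varrho)^2Ke^{-\kappa j}.
$$
For $x=e^{\kappa j/4}$, the right-hand side is at most a constant times $e^{-\kappa j/3}$.

**Step 4: deleting $I$.** We have $\mathbb E\|V'u_I\|^2=h(I)\le2$, so the event $\|V'u_I\|\le2$ has probability at least $1/2$. It is independent of the event in (3.1), and together the two events imply $\operatorname{dist}(V'u,C+\mathcal U)\le3$. The probability in (3.1) is thus at most twice the bound of Step 3. $\square$

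*Proof of Lemma 3.2.* We truncate at the level of the expected absolute sum, an idea found in Klass [3]. Put
$$
\xi_i=u_i^2-1,\qquad \Sigma=\sum_{i\le r}\xi_i,\qquad U=\Big(\sum_{i\le r}\xi_i^2\Big)^{1/2},\qquad t=8r\varepsilon_r\ge8\sqrt r .
$$
Symmetrization and Khintchine's inequality give $\mathbb EU\le4\mathbb E|\Sigma|\le t/2$. Hence $\mathbb P(\sum_{2\le i\le r}\xi_i^2\le t^2)\ge1/2$. With the convention $0/0=0$,
$$
\frac t2\ge\mathbb EU=r\,\mathbb E\frac{\xi_1^2}{U}\ge\frac r2\,\mathbb E\frac{\xi_1^2}{\sqrt{\xi_1^2+t^2}} .
$$
It follows that
$$
r\,\mathbb E[\xi_1^2;|\xi_1|\le t]\le\sqrt2\,t^2,\qquad r\,\mathbb E[|\xi_1|;|\xi_1|>t]\le\sqrt2\,t. \tag{A.3}
$$

(i) Write
$$
R_D=\sum_{i\in D}M_{ii}\xi_i\mathbf 1\{|\xi_i|\le t\}+\sum_{i,l\in D,\ i\ne l}M_{il}u_iu_l+\sum_{i\in D}M_{ii}\xi_i\mathbf 1\{|\xi_i|>t\}.
$$
Recall that $0\le M_{ii}\le1$ and $\sum_iM_{ii}=\sum_{i,l}M_{il}^2=r$. By (A.3) and $\mathbb E\xi_i=0$, the first sum has mean at most $\sqrt2t$ in modulus and variance at most $\sqrt2t^2$. Its $L^2$-norm is therefore at most $2t$. The second sum has $L^2$-norm at most $\sqrt{2r}\le t$. For the $i$-th term of the third sum, we bound $\mathbf 1_E$ by $\mathbf 1_{E^{(i)}}$, which is independent of $\xi_i$. Altogether,
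$$
\mathbb E[|R_D|\mathbf 1_E]\le3t\sqrt\beta+\sqrt2\,t\beta\le5t\sqrt\beta .
$$

(ii) Let $\Sigma_-$ be the negative part of $\Sigma$. Since $\xi_i\ge-1>-t$, we have $\Sigma\ge\sum_{i\le r}\xi_i\mathbf 1\{|\xi_i|\le t\}$. As in (i), this gives $\mathbb E\Sigma_-^2\le4t^2$. Also, $4\mathbb E|\Sigma|\ge\mathbb EU\ge\sqrt r\,\mathbb E|\xi_1|$, and $\mathbb E|\xi_1|>0$ by assumption. Because $r\varepsilon_r=\sqrt r+\mathbb E|\Sigma|$, we get $\mathbb E\Sigma_-=\mathbb E|\Sigma|/2\ge\kappa r\varepsilon_r$. The Paley–Zygmund inequality $\mathbb P(\Sigma_-\ge\mathbb E\Sigma_-/2)\ge(\mathbb E\Sigma_-)^2/(4\mathbb E\Sigma_-^2)$ completes the proof. $\square$

## Appendix B: Proofs for Section 4

We need two known inequalities for independent real random variables $W_i$.

(a) If each $W_i$ has a density bounded by $m$ and $\|b\|=1$, then $\sum_ib_iW_i$ has a density bounded by $\sqrt2m$. This combines results of Rogozin and Ball; see Rudelson and Vershynin [12].

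(b) If $0<s_i\le s$, then $L_{\sum_iW_i}(s)\le K_0\,s\,\big(\sum_is_i^2(1-L_{W_i}(s_i))\big)^{-1/2}$ for an absolute constant $K_0$. This is the Kolmogorov–Rogozin inequality; see Petrov [7].

Let $v$ be a unit vector and put $\rho=\min\{L(\varepsilon_r),\varepsilon_r+\|v\|_\infty\}$. By (2.4), $\rho\ge\varepsilon_r/10$. We first show that
$$
L_{v_J'u}(\varepsilon_r)\le K\rho/\|v_J\|\qquad\text{whenever }v_J\ne0. \tag{B.1}
$$

For the first term in the minimum, we use the smoothing device of [12]. Let $z$ be independent of $u$, with independent components that are uniform on $[-s/2,s/2]$. The density of $u_i+z_i$ is at most $L(s)/s$, and $\mathbb P(|b'z|\le s/2)\ge2/3$ for every unit vector $b$. Hence (a) gives $L_{b'u}(s)\le3\sqrt2\,L(s)$. Now take $b=v_J/\|v_J\|$ and $s=\varepsilon_r/\|v_J\|$, and use (2.4).

For the second term, apply (b) to the non-zero summands of $v_J'u$. Take $s_i$ to be the modulus of the $i$-th coefficient and $s=\varepsilon_r+\|v\|_\infty$, and note that $L(1)<1$ because $w\ge2$. This proves (B.1).

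Suppose that a random variable $W\ge0$ and an event $E$ are both determined by $u_{J^c}$. Conditioning on $u_{J^c}$ and using (B.1) and (2.4), we obtain
$$
\mathbb P(|v'u-a|\le W,\ E)\le\frac{K\rho}{\|v_J\|}\,\mathbb E\big[(1+W/\varepsilon_r)\mathbf 1_E\big]. \tag{B.2}
$$

*Proof of Lemma 4.1.* We cover the event in (4.1) by events that leave a block of errors free, so that (B.2) applies. Put $N=(j+2)^3$. Then $\sqrt{N\beta_j}\le K(j+2)^{-2}$ and $j/N\le(j+2)^{-2}$.

**Case 1: $(e_i'v)^2\ge1/(6N)$ for some $i$.** Let $D=\{i\}^c$. The event $\{V'u\in C\}$ is contained in
$$
E=\{V'u_D\in C+\operatorname{span}(V'e_i)\},
$$
which is determined by $u_D$. By Proposition 3.1, $E$ is $\beta_j$-thin, with
$$
E^{(l)}=\{V'u_{\{i,l\}^c}\in C+\operatorname{span}(V'e_i,V'e_l)\}.
$$
We have $R=R_D+2u_i\Lambda+M_{ii}(u_i^2-1)$, where $\Lambda=\sum_{l\ne i}M_{il}u_l$ satisfies $\mathbb E\Lambda^2\le1$. If $u_i^2\le\sqrt r$, then
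$$
c|S^2-1|\le W:=\frac cr\big(|R_D|+\sqrt r\,(2|\Lambda|+1)\big).
$$
The variable $W$ is determined by $u_D$. Lemma 3.2(i) and the Cauchy–Schwarz inequality give $\mathbb E[W\mathbf 1_E]\le K\varepsilon_r\sqrt{\beta_j}$. By independence, $\mathbb P(u_i^2>\sqrt r,\ E)\le r^{-1/2}\beta_j\le10\rho\beta_j$. Applying (B.2) with $J=\{i\}$, we see that the probability in (4.1) is at most
$$
10\rho\beta_j+K\rho\sqrt{N\beta_j}\le K\rho(j+2)^{-2}.
$$

**Case 2: $(e_i'v)^2<1/(6N)$ for all $i$.** We can partition $\{1,\dots,n\}$ into $3N$ blocks $I$ with $\|v_I\|^2\ge1/(6N)$. Indeed, fill $3N-1$ blocks successively until each first reaches this weight. Each then has weight below $1/(3N)$, so the remaining indices have weight above $1/(3N)$.

Group the blocks into three sets $J_1,J_2,J_3$ of $N$ blocks each. Then
$$
R=R_{J_1\cup J_2}+R_{J_1\cup J_3}+R_{J_2\cup J_3}-R_{J_1}-R_{J_2}-R_{J_3}.
$$
It therefore suffices to bound $\mathbb P(|v'u-a|\le W,\ V'u\in C)$ for $W=6c|R_D|/r$, where $D$ is any of these six index sets.

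Fix $D$, and choose $J\in\{J_1,J_2,J_3\}$ disjoint from $D$. One of the $N$ blocks in $J$, say $I$, satisfies $h(I)\le j/N\le1$. Also, $\|v_{J\setminus I}\|^2\ge(N-1)/(6N)\ge1/12$. We have $\{V'u\in C\}\subseteq E_1\cup E_2$, where
$$
E_1=\{\|V'u_I\|>1\},\qquad E_2=\{\operatorname{dist}(V'u_{I^c},C)\le1\}.
$$

The event $E_1$ is independent of $W$ and has probability at most $h(I)$. Neither $E_1$ nor $W$ involves $u_{J\setminus I}$, and $\mathbb EW\le K\varepsilon_r$ by Lemma 3.2(i). So (B.2), applied with the set $J\setminus I$, gives
$$
\mathbb P(|v'u-a|\le W,\ E_1)\le K\rho j/N.
$$

By Proposition 3.1, $E_2$ is $\beta_j$-thin, with
$$
E_2^{(l)}=\{\operatorname{dist}(V'u_{(I\cup\{l\})^c},\ C+\operatorname{span}(V'e_l))\le1\};
$$
here we use $h(I\cup\{l\})\le2$. Neither $E_2$ nor $W$ involves $u_I$. So (B.2), applied with the set $I$, and Lemma 3.2(i) give
$$
\mathbb P(|v'u-a|\le W,\ E_2)\le K\rho\sqrt{N\beta_j}.
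$$
Both bounds are at most $K\rho(j+2)^{-2}$. $\square$

*Proof of Theorems 4.2 and 4.3.* **Upper bounds.** Suppose that $\hat p\ne\hat p^*$, and let $p=\max\{\hat p,\hat p^*\}>\mathcal O$. Then $|T_q^*|<c_q$ for all $q>p$, and $|T_p^*|$ lies between $c_p$ and $c_pS$. Since $|S-1|\le|S^2-1|$, we have
$$
|v_p'u-a|\le c|S^2-1|\quad\text{for some }a\in\{c_p-\mu_p,\ -c_p-\mu_p\}.
$$
We also have $V'u\in C$, where $V=(v_{p+1},\dots,v_P)$ and $C=\prod_{q>p}[-c_q-\mu_q,\ c_q-\mu_q]$. If $\tau\le\tau_0$, this box of order $P-p$ is admissible. Summing (4.1) over $p$ and over the two values of $a$ then yields
$$
\mathbb P(\hat p\ne\hat p^*)\le K\min\{L(\varepsilon_r),\ \varepsilon_r+\tau\}.
$$
If $2c<w$, then $\tau\le1=\tau_0$ always holds, and (2.3) gives the upper bounds in (4.2). We also obtain (4.3), which is trivial for $\tau>\tau_0$ once $K\ge1/\tau_0$.

**Lower bounds from one test.** Let $b$ be a unit vector of any dimension. We construct a configuration with $n-P=r$, $k=1$ and $\tau=\|b\|_\infty$ in which the probabilities that $G$ and $G^*$ assign to some interval differ by at least
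$$
\kappa L_{b'u}(\varepsilon_r). \tag{B.3}
$$

Suppose first that $u_1^2$ is not constant. Let $X$ be an orthogonal matrix with last column $b$, followed by $r$ rows of zeros. Take $\mathcal O=P-1$, $c_P=c$, $A=e_P'$ and $\sigma=1$. Then $S^2$ is the mean of the last $r$ squared errors and is independent of $T_P^*=\theta_P+b'u$. By Lemma 3.2(ii), there is a $\kappa_1\in(0,1/6)$, depending only on $F$, such that
$$
\mathbb P(S\le1-2\kappa_1\varepsilon_r)\ge\kappa_1. \tag{B.4}
$$

If $u_1^2$ is constant, the errors are symmetric signs and $\varepsilon_r=r^{-1/2}$. In this case use $r$ pairs of zero rows, and put $r$ further regressors in front. The $i$-th of these equals $1$ and $-1$ on the $i$-th pair and zero elsewhere. Again let $\mathcal O=P-1$ and $A=e_P'$. Now $S^2$ is the mean of $r$ independent copies of $(u_1+u_2)^2/2$, and it is still independent of $T_P^*$. Lemma 3.2(ii), applied to the law of $(u_1+u_2)/\sqrt2$, gives (B.4) here as well.

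In both cases $A\tilde\theta=T_P^*\mathbf 1\{|T_P^*|\ge cS\}$, whereas $A\tilde\theta^*$ never lies in $(0,c)$. By (B.4),
$$
\mathbb P(0<A\tilde\theta<c)\ge\kappa_1\,\mathbb P\big(c(1-2\kappa_1\varepsilon_r)\le\theta_P+b'u\le c(1-\kappa_1\varepsilon_r)\big).
$$
For a suitable $\theta_P$, the last probability is at least $L_{b'u}(c\kappa_1\varepsilon_r)/2$. With (2.4), this proves (B.3).

The choice $b=1$ gives $\Delta_r\ge\kappa L(\varepsilon_r)$ for every $c$. This is the lower bound in (4.2). It also proves Theorem 4.2(ii) if $F$ has an atom.

For Theorem 4.3, let $b$ have $m=\lceil s^{-2}\rceil$ coordinates, each equal to $m^{-1/2}$. By (2.4), $L_{b'u}(\varepsilon_r)\ge\varepsilon_r/10$. If $F$ is a lattice distribution with span $d$, then $b'u$ takes at most $1+4\sqrt m/d$ values in $[-2,2]$. This interval has probability at least $3/4$, so $b'u$ has an atom of mass at least $\kappa s$. Both lower bounds in Theorem 4.3 follow.

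**The lower bound from many tests.** Suppose that $2c\ge w$ and that $F$ has no atoms. Let $X$ be $I_P$ followed by $r$ rows of zeros. Take $\mathcal O=0$, $\sigma=1$, $A=(1,\dots,1)$, and $c_p=c$ and $\theta_p=c-\max\operatorname{supp}F$ for all $p\ge1$.

The $T_p^*$ are independent and identically distributed, independent of $S$, and lie in $(-c,c)$ almost surely. Thus $A\tilde\theta^*=0$ almost surely. On the other hand, $\mathbb P(T_p^*\ge cx)>0$ for every $x<1$. Hence, as $P\to\infty$ with $r$ fixed,
$$
\mathbb P(\hat p>0)\longrightarrow\mathbb P(S<1)\ge\kappa,
$$
by Lemma 3.2(ii). Each partial sum $T_1^*+\dots+T_p^*$ has a continuous distribution, so $A\tilde\theta\ne0$ almost surely on $\{\hat p>0\}$. This proves Theorem 4.2(ii).

All the lower bounds use $k=1$ and compare probabilities of an interval or a point. Up to a factor of two, they therefore hold for $\sup_t|G(t)-G^*(t)|$. Finally, $L(\varepsilon_r)\to0$ if and only if $F$ has no atoms, which gives the characterization in Theorem 4.2. $\square$

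*Proof of Proposition 4.4.* Let $\phi=\Phi'$ and $\lambda=\phi/\bar\Phi$. The hazard rate $\lambda$ is increasing and satisfies $(1+x)/3\le\lambda(x)\le1+x$ for $x\ge0$. The density of $|T_p^*|$ is proportional to $\phi(x)\cosh(\mu_px)$ on $[0,\infty)$. The second factor is non-decreasing, so the hazard rate of $|T_p^*|$ is at most $\lambda$.

Under normality, $S,T_1^*,\dots,T_P^*$ are independent. Condition on $S$, and put $s_-=\min\{S,1\}$ and $s_+=\max\{S,1\}$. The selectors differ exactly when the one with thresholds $c_ps_-$ stops at some $p>\mathcal O$ and $|T_p^*|<c_ps_+$. Given that it stops at $p$, the latter event has probability at most
$$
1-\exp\Big(-c\int_{s_-}^{s_+}\lambda(cx)\,dx\Big)=1-\frac{\bar\Phi(cs_+)}{\bar\Phi(cs_-)}. \tag{B.5}
$$
Equality holds if $\theta=0$ and $c_p=c$ for all $p>\mathcal O$. In that case the probability of stopping above $\mathcal O$ tends to one as $P-\mathcal O\to\infty$. This proves the formula for $\Pi_r$. The expression (B.5) is at most $c(s_+-s_-)(1+cs_+)\le c(1+c)|S^2-1|$, and $\mathbb E|S^2-1|\le\sqrt{2/r}$. This proves the upper bound.

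For the lower bound, let $X$ be $I_P$ followed by $r$ rows of zeros, and take $\mathcal O=0$, $A=I_P$, $\theta=0$, $\sigma=1$ and $c_p=c$ for $p\ge1$. Consider the event that the estimator is non-zero and that its last non-zero coordinate is smaller than $c$ in modulus. This is impossible for $\tilde\theta^*$. For $\tilde\theta$, its probability converges, as $P\to\infty$, to the expectation of (B.5) over $\{S<1\}$. By Lemma 3.2(ii), $\mathbb P(S\le1-\kappa_1/\sqrt r)\ge\kappa_1$ for an absolute constant $\kappa_1\in(0,1/2)$. On this event, (B.5) is at least $1-\exp(-\kappa_1c(1+c)/(6\sqrt r))$. $\square$

## Appendix C: Proofs for Section 5

*Proof of Proposition 5.1.* We have $\tau\le\sqrt\eta$. Also $r\ge1/\eta-1$, because $1\le P\le n\eta$. By Theorem 4.3, it therefore suffices to compare $G^*$ with $G^*_\Phi$.

Fix an integer $m\ge1$ and put $p_1=\max\{\mathcal O,P-m\}$. Let the columns of the $n\times d$ matrix $U$ form an orthonormal basis of the space spanned by $v_{p_1+1},\dots,v_P$ and the columns of $X(X'X)^{-1}A'$. Then $d\le k+m$. This space lies in the column space of $X$, so $\|U'e_i\|^2\le\eta$ for all $i$. Let $\omega$ be the supremum of $|\mathbb P(U'u\in B)-N(0,I_d)(B)|$ over convex Borel sets $B$.

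For $p\ge p_1$, the vector
$$
A\tilde\theta(p)=A(X'X)^{-1}X'\Big(Y-\sum_{q>p}v_qv_q'Y\Big)
$$
is an affine function of $U'u$, and so is each $T_q^*$ with $q>p_1$. For $p>p_1$, the event $\{\hat p^*=p,\ \sqrt nA(\tilde\theta(p)-\theta)\le t\}$ thus requires $U'u$ to lie in the difference of two nested convex sets. If $p_1=\mathcal O$, the corresponding event for $p=\mathcal O$ is described by one convex set. If $p_1>\mathcal O$, all remaining events lie in $\{\hat p^*\le p_1\}$. That event is described by one convex set and has probability at most $(2\Phi(c)-1)^m$ under normal errors. Hence
$$
\sup_t|G^*(t)-G^*_\Phi(t)|\le(2m+1)\omega+(2\Phi(c)-1)^m. \tag{C.1}
$$

Let $m$ be fixed and $\eta\to0$. Along every subsequence with constant $d$, Lindeberg's theorem shows that $U'u$ converges weakly to $N(0,I_d)$. Weak convergence to this law is uniform over convex Borel sets (Ranga Rao [11]), so $\omega\to0$. Letting $m\to\infty$ afterwards proves the first assertion.

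For the second, we use Theorem 1.1 of Raič [10]. For a sum of independent centered vectors $W_i\in\mathbb R^d$ with total covariance $I_d$, it bounds the error of the normal approximation on convex sets by $(42d^{1/4}+16)\sum_i\mathbb E\|W_i\|^3$. With $W_i=u_iU'e_i$, this gives $\omega\le58\,d^{5/4}\sqrt\eta\,\mathbb E|u_1|^3$. Taking $m$ to be a sufficiently large multiple of $\log(e/\eta)$, rounded up, in (C.1) yields (5.1). $\square$
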